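# Robust Geometric Programming has no Polynomial-Size Conic Reformulation within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsiung, Kim, and Boyd asked whether robust geometric programs have a tractable reformulation. Chassein and Goerigk showed that the exact problem is co-NP hard under polyhedral uncertainty. We consider ellipsoidal uncertainty and allow an error of a constant factor in the value of the constraint. Without any complexity assumption, we prove that for some robust constraints with $K$ terms every such formulation by linear, second-order, semidefinite, exponential and power cones has size $\exp((\log K)^{3/2-o(1)})$. Conversely, $\exp(O(\log^4K))$ cones always suffice, so the worst-case size is quasi-polynomial. We also show that no polynomial-time algorithm approximates the optimal value within a constant factor, unless 3-SAT with $m$ clauses can be solved in time $\exp(m^{3/4+o(1)})$.

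**Keywords** Robust optimization; Geometric programming; Ellipsoidal uncertainty; Extended formulations; Hardness of approximation

## 1 Introduction

Geometric programs are useful in engineering because a logarithmic change of variables makes them convex. When their data are uncertain, robust optimization [7] asks for a solution that is feasible for all data in a given uncertainty set. For linear programs with ellipsoidal uncertainty, this requirement is again a small conic program.

Hsiung, Kim, and Boyd [14] introduced robust geometric programs with polyhedral and ellipsoidal uncertainty, and asked whether these have a tractable reformulation as well. Chassein and Goerigk [10] proved that the polyhedral problem is co-NP hard in posynomial form. Their reduction does not cover ellipsoids, and it relies on constraint violations that may be exponentially small in the input length. In applications one uses conservative conic approximations [14, 21], and an error of one percent would be harmless. This leaves the question whether a small and accurate approximation exists.

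We show that in general it does not, even for a single constraint over a Euclidean ball. For some constraints with $K$ terms, every conic formulation that is accurate within a constant factor has size

$$\exp\left(\Omega\left((\log K)^{3/2}/(\log\log K)^2\right)\right)$$

(Theorem 3.1). The formulation may combine semidefinite constraints with arbitrary three-dimensional convex cones, and may use any number of auxiliary variables. No complexity assumption is needed. The bound stays superpolynomial for every factor $K^{o(1/(\log\log K)^4)}$.

Two further results complete the picture. First, quasi-polynomial size suffices for every fixed accuracy, and polynomial size suffices for the factor $K^\gamma$ with any fixed $\gamma>0$ (Theorem 4.1). This uses Maurey's sampling argument, see [5]. Quasi-polynomial algorithms were known for the related problem of maximizing a Gaussian kernel density estimate [16]. Second, a polynomial-time constant-factor algorithm of any kind would solve 3-SAT with $m$ clauses in time $\exp(m^{3/4+o(1)})$ (Theorem 5.2). This reduction uses the terms $x^{u_l}+x^{-u_l}$ of [10], but multiplies them instead of adding them.

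The main new step is to realize a cubic form in $N$ variables inside a posynomial with only $\exp(O(N^{2/3}))$ terms. The cubic form confines the worst case to a thin subset of the sphere, and the decision variables add a quadratic objective on this subset.

To bound the size of formulations we use cone factorizations [22, 13] and their approximation by low-degree squares, an idea of Lee, Raghavendra, and Steurer [17]. Exponential semidefinite lower bounds for constraint satisfaction problems were recently obtained by Kothari and Lin [15], using a noise operator, and in [12], using bounded independence. Our Lemma 3.2 is a tool of this kind. We prove it in the form we need and claim no priority for it. Testing a relaxation against a truncated planted distribution is the idea of pseudo-calibration [4], used for linear formulations in [9]. Our moment calculation follows the low-degree method as in [3], for a spiked matrix with a generative prior in the sense of [2].

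## 2 Robust Geometric Programming

We use the model of [14]. In convex form, a robust constraint with $K$ terms reads

$$\varphi(y):=\sup_{u\in\mathcal U}\operatorname{lse}\big(\tilde A(u)y+\tilde b(u)\big)\le 0. \tag{1}$$

Here $\operatorname{lse}(z)=\log(e^{z_1}+\dots+e^{z_K})$, and $\tilde A$ and $\tilde b$ are affine in $u$. The uncertainty set is an ellipsoid $\mathcal U=\{\bar u+P\rho : \|\rho\|\le1\}\subset\mathbb R^L$. Substituting $x_l=e^{y_l}$ gives the posynomial form $\sup_{u\in\mathcal U}f(u,x)\le 1$, whose left-hand side is $e^{\varphi(y)}$. A robust geometric program minimizes a linear function of $y$ subject to such constraints and to linear equations.

**Definition 2.1.** A set $X$ is a *$\Delta$-approximation* of (1) if

$$\{y:\varphi(y)\le-\Delta\}\subset X\subset\{y:\varphi(y)\le\Delta\}.$$

It is *safe* if $\varphi\le0$ on $X$.

Thus a $\Delta$-approximation may misjudge the worst-case value of the posynomial by a factor $e^\Delta$.

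**Definition 2.2.** A *conic formulation* of $X$ describes $X$ as the projection onto $y$ of the solutions $(y,z)$ of linear equations and constraints

$$\mathcal A_0(y,z)\succeq0,\qquad \mathcal A_i(y,z)\in\mathcal K_i\quad(i=1,\dots,r_1).$$

The maps $\mathcal A_i$ are affine, $\mathcal A_0$ takes values in the symmetric matrices of order $r_0$, and the $\mathcal K_i\subset\mathbb R^3$ are closed convex cones. The *size* of the formulation is $r_0+r_1$.

This includes linear, second-order cone and semidefinite programs, geometric and relative entropy programs, power cones, and all their combinations.

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix.

## 3 Size Result

In this section we prove the main result.

**Theorem 3.1.** *There is a constant $c>0$ with the following property. For all sufficiently large $K$ and all $1\le\Delta\le c\log K$ there is a constraint (1) with $K$ terms and $O(\log^3K)$ variables, in which $\mathcal U$ is a ball of dimension $O(\log^{3/2}K)$, such that every conic formulation of every $\Delta$-approximation has size at least*

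$$\exp\left(\frac{c\,(\log K)^{3/2}}{\sqrt\Delta\,(\log\log K)^2}\right).$$

We need four lemmas. The first two turn a small formulation into a low-degree sum of squares. The other two construct the constraint.

### 3.1 From formulations to low-degree squares

Consider matrix-valued functions $Q(\omega)=\sum_I\hat Q(I)\,\omega^I$ on $\{-1,1\}^m$, where $\omega^I=\prod_{i\in I}\omega_i$. Let $\|Q\|^2=\mathbb E\|Q(\omega)\|_F^2$ for uniform $\omega$. A *noise vector of time $t$* has independent $\pm1$ entries of mean $e^{-t}$. For such a vector $\zeta$ put $P_tQ(\omega)=\mathbb E\,Q(\omega\zeta)$, with the entrywise product. The operator $P_t$ multiplies $\hat Q(I)$ by $e^{-t|I|}$.

Let $\mathcal S_D$ consist of the functions $CC^T$, where $C$ is a rectangular matrix of polynomials of degree at most $D$. It is a convex cone, and $P_t$ maps it into itself.

**Lemma 3.2.** *Let $J\ge1$ be an integer and $D=192J^22^J$. If the values of $Q$ are positive semidefinite matrices of order $R$, then some $S\in\mathcal S_D$ satisfies*

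$$\|P_8Q-S\|\le17\sqrt R\,\exp(-2^J/5)\,\|Q\|.$$

*Proof.* We add noise in stages and split off a positive semidefinite remainder at each stage. The remainders are then treated recursively. Put $H=96\cdot2^J$, and for $j=0,\dots,J$ put

$$t_j=2^{j+1-J},\qquad s_j=t_0+\dots+t_j<4,\qquad p_j=1-e^{-2t_j}\ge t_j/3.$$

Let $\zeta^0,\dots,\zeta^J$ be independent noise vectors of times $t_0,\dots,t_J$. Let $\Pi_j$ be the orthogonal projection, with respect to the law of $\zeta^j$, onto the polynomials in $\zeta^j$ of degree at most $j^2Hp_j$. Each entry of $\zeta^j$ has variance $p_j$. Hence, if $|I|=d$, the projection of $(\zeta^j)^I$ has squared norm

$$\pi_j(d)=\Pr[\operatorname{Bin}(d,p_j)\le j^2Hp_j].$$

With $C=Q^{1/2}$ define

$$C_j=\Pi_0\cdots\Pi_j\,C(\omega\zeta^0\cdots\zeta^j),\qquad C_j^\perp=\Pi_0\cdots\Pi_{j-1}(1-\Pi_j)\,C(\omega\zeta^0\cdots\zeta^j).$$

For fixed $\omega$, write the values of $C_j$ for all outcomes of the noise side by side, each weighted by the square root of its probability. This makes $C_j(\omega)$ a matrix with $R$ rows. Do the same for $C_j^\perp$. Put $Q_j=C_jC_j^T$, $E_j=C_j^\perp(C_j^\perp)^T$ and $Q_{-1}=Q$. Orthogonality gives $P_{t_j}Q_{j-1}=Q_j+E_j$. Therefore

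$$P_sQ=P_{s-s_J}Q_J+\sum_{j=0}^JP_{s-s_j}E_j\qquad(s\ge s_J). \tag{2}$$

*The first remainder.* For positive semidefinite $X,Y$ we have $\operatorname{tr}(X-Y)^4\le\|X^2-Y^2\|_F^2$. Indeed, a unit eigenvector $e$ of $X-Y$ with eigenvalue $\lambda$ satisfies

$$|e^T(X^2-Y^2)e|=|\lambda|\,e^T(X+Y)e\ge\lambda^2.$$

Fix $\omega$, and let $X=C(\omega\zeta^0)$ and $V=\mathbb EX^2$. Since $\Pi_0$ is the expectation, $E_0=V-(\mathbb EX)^2$. Thus $0\preceq E_0\preceq V$ and $E_0\preceq\mathbb E(X-V^{1/2})^2$. It follows that

$$\|E_0\|_F^2\le\|V\|_F^2,\qquad \|E_0\|_F^2\le\mathbb E\|X^2-V\|_F^2=\mathbb E\|X^2\|_F^2-\|V\|_F^2.$$

Adding these bounds and averaging over $\omega$ gives $\|E_0\|\le\beta_0\|Q\|$ with $\beta_0=2^{-1/2}$.

*The other remainders.* By Chernoff's bound, the tail of a binomial variable of mean $\mu$ beyond a point $b\ge 0$, on either side of $\mu$, has probability at most $\exp(-(\sqrt b-\sqrt\mu)^2)$. Let $j\ge1$. If $d\ge(j-\frac12)^2H$, then $\pi_{j-1}(d)\le e^{-p_{j-1}H/4}$. Otherwise $1-\pi_j(d)\le e^{-p_jH/4}$. In both cases

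$$\pi_{j-1}(d)(1-\pi_j(d))\le\beta_j^2,\qquad\text{where }\beta_j=\exp(-2^{j+2}).$$

Write $\|C\|_p=(\mathbb E\operatorname{tr}(CC^*)^{p/2})^{1/p}$, and regard $C\mapsto C_j^\perp$ as a linear map on all complex matrix-valued functions. For $p=2$ its norm is at most $\beta_j$, by Parseval's identity in $\omega$. For $p=\infty$ its norm is at most $1$, because $C_j^\perp(C_j^\perp)^*\preceq P_{s_j}(CC^*)$. By the Riesz–Thorin theorem for Schatten norms [20], its norm for $p=4$ is at most $\beta_j^{1/2}$. Hence

$$\|E_j\|=\|C_j^\perp\|_4^2\le\beta_j\|C\|_4^2=\beta_j\|Q\|.$$

*The main term.* Write $C_J=C'+C''$, where $C'$ is the part of degree at most $D=2J^2H$ in $\omega$. For $d>D$ we have $\pi_J(d)\le2^d(1-p_J)^{d/2}=(2e^{-2})^d$. Bonami's inequality [18], applied to each entry, gives

$$\|C''\|_4^2\le\big(\mathbb E\|C''\|_F^4\big)^{1/2}\le\sum_{|I|>D}3^{|I|}\pi_J(|I|)\,\|\hat C(I)\|_F^2\le e^{-D/5}\sqrt R\,\|Q\|.$$

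Here we used $6e^{-2}<e^{-1/5}$ and $\mathbb E\operatorname{tr}Q\le\sqrt R\|Q\|$. Moreover, $\|C_J\|_4^2=\|Q_J\|\le\|Q\|$, because $0\preceq Q_J\preceq P_{s_J}Q$. By Hölder's inequality,

$$\|Q_J-C'C'^T\|\le2\|C_J\|_4\|C''\|_4+\|C''\|_4^2\le\eta\|Q\|,\qquad\text{where }\eta=3\sqrt R\,e^{-D/10}.$$

*The recursion.* Let $\alpha(s)$ be the supremum of the distance from $P_sQ$ to $\mathcal S_D$, over all positive semidefinite valued $Q$ of order $R$ with $\|Q\|\le1$. Then $\alpha\le1$, and (2) gives

$$\alpha(s)\le\eta+\sum_{j=0}^J\beta_j\,\alpha(s-s_j)\qquad(s\ge4).$$

For $\kappa=2^J/20$ we have $\kappa s_j=(2^{j+1}-1)/10$, so $\sum_j\beta_je^{\kappa s_j}<4/5$. We claim that $\alpha(s)\le e^{-\kappa(s-4)}+5\eta$. This is trivial for $s\le4$ and follows for larger $s$ by induction on $\lceil s/t_0\rceil$. In particular, $\alpha(8)\le16\sqrt R\exp(-2^J/5)$. □

The next lemma combines the factorization theorem [22, 13] with a rescaling as in [8]. An additive constant absorbs the three-dimensional cones.

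**Lemma 3.3.** *Let $Z$ have a conic formulation of size $r\ge1$, and let $0<\theta\le1$. Take finitely many points $y_i\in Z$ and finitely many affine functions $\ell_j$ that are nonnegative on $Z$, with $\ell_j(y_i)\le9$. Then there are positive semidefinite matrices $U_i,V_j$ of order $R=O(r^4/\theta^3)$ with*

$$\ell_j(y_i)+\theta=\operatorname{tr}(U_iV_j),\qquad\operatorname{tr}U_i\le10,\qquad\operatorname{tr}V_j\le R.$$

*Proof.* Replace each cone by its smallest face that contains all feasible values of the corresponding affine map. The formulation is then strictly feasible relative to the spans of these faces. By conic duality, each $\ell_j$ equals, on the feasible set, a nonnegative constant plus one linear functional for each face, nonnegative on that face. A face of a semidefinite cone is a semidefinite cone. So the matrix $(\ell_j(y_i))$ is the sum of a matrix with a semidefinite factorization of order at most $r_0$ and of $r_1+1$ nonnegative matrices of rank at most three.

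Consider one of the latter. Choose a basis of maximal volume among its columns. By Cramer's rule its entries are $a_i^Tc_j$ with $a_i\in[0,9]^3$ and $c_j\in[-1,1]^3$. Let $h=\theta/(27(r_1+1))$, and round $c_j$ up to $\bar c_j=c_j+e_j\in h\mathbb Z^3$ with $e_j\in[0,h]^3$. Then

$$a_i^Tc_j+27h=a_i^T\bar c_j+\sum_{l=1}^3\big((9-a_{il})e_{jl}+9(h-e_{jl})\big).$$

The first term is nonnegative and has $O(h^{-3})$ distinct columns. Hence the right-hand side is a sum of $O(h^{-3})$ nonnegative matrices of rank one, which is a semidefinite factorization by diagonal matrices. A direct sum over all cones gives the required factorization.

It remains to rescale. After restricting to the sum of the ranges of the $V_j$, their convex hull contains a positive definite matrix. Choose one of maximal determinant and transform it into the identity by a congruence, applying the dual congruence to the $U_i$. Maximality gives $\operatorname{tr}V_j\le R$. Finally, $\operatorname{tr}U_i$ is a convex combination of the numbers $\operatorname{tr}(U_iV_j)\le10$. □

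### 3.2 A cubic form inside a posynomial

Let $\varepsilon>0$ be small with $1/\varepsilon$ an integer, let $N$ be a multiple of $\varepsilon^{-4}$, and put $n=\varepsilon^4N$. We write $u=(v,w,w')\in\mathbb R^N\times\mathbb R^n\times\mathbb R^n$. For a bilinear map $G:\mathbb R^n\times\mathbb R^n\to\mathbb R^N$ and a matrix $Y\in\mathbb R^{N\times N}$ define

$$T(u)=v^TG(w,w'),\qquad\operatorname{val}(Y)=\max_{\|u\|^2=3}\big(T(u)+\varepsilon\,v^TYv\big).$$

In the next two lemmas, the constants in $O(\cdot)$ do not depend on $\varepsilon$.

**Lemma 3.4.** *There is an absolute constant $C_1$ such that the following holds for sufficiently small $\varepsilon$ and for $N$ sufficiently large in terms of $\varepsilon$. There are a bilinear map $G$ with $\|G(w,w')\|\le2\|w\|\|w'\|$ and a finitely supported distribution $\nu$ on unit vectors $v\in\mathbb R^N$ with $\|v\|_\infty\le N^{-1/4}$, such that:*

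*(a) $\operatorname{val}(Y)\ge1-\varepsilon^2+\varepsilon v^TYv$ for all $Y$ and all $v$ in the support of $\nu$.*

*(b) For all but a fraction $2e^{-n}$ of the matrices $W\in\{-1,1\}^{N\times N}$, the matrix $Y=W/\sqrt N$ satisfies $\|Y\|_{op}\le8$ and $\operatorname{val}(Y)\le1+C_1\varepsilon^2$.*

*(c) Let $d=\lfloor\varepsilon^8N/64\rfloor$ and $\mu(v)=\frac{\sqrt N}{10}vv^T$. For every multilinear polynomial $p(W)$ of degree at most $d$ and every real function $g$,*

$$\big|\mathbb E_{v\sim\nu}\,g(v)\,p(\mu(v))\big|\le6\,\|p\|\max|g|.$$

*Proof.* Let $G(w,w')_l=w^TG_lw'/\sqrt N$, where $G_1,\dots,G_N$ have independent standard Gaussian entries. By the Sudakov–Fernique inequality and Gaussian concentration, with probability $1-o(1)$ all unit vectors $w,w'$ satisfy

$$\|G(w,w')\|\le1+3\sqrt{n/N}=1+3\varepsilon^2. \tag{3}$$

Call a pair $w,w'\in\{\pm n^{-1/2}\}^n$ *regular* if $\big|\|G(w,w')\|-1\big|\le\varepsilon^2$ and $\|G(w,w')\|_\infty\le N^{-1/4}/2$. A fixed pair is regular with probability $1-o(1)$. So with probability $1-o(1)$ at least half of all pairs are regular. Let $\nu$ be the law of $v=G(w,w')/\|G(w,w')\|$ for a uniformly chosen regular pair. Taking $u=(v,w,w')$ proves (a).

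We turn to (c). Take two independent uniform pairs, with associated vectors $v,\tilde v$, and let $\varrho=(w^T\tilde w)(w'^T\tilde w')$. Given the pairs, corresponding coordinates of their images under $G$ are Gaussian with correlation $\varrho$. Hence there is a standard Gaussian variable $\gamma$ such that

$$|v^T\tilde v|\le4|\varrho|+2|\gamma|/\sqrt N$$

whenever both pairs are regular. By Khintchine's inequality, for $1\le j\le d$ the $L^{2j}$-norm of the right-hand side is at most $8j/n+2\sqrt{2j/N}\le4\sqrt{j/N}$.

We have $\langle\mu(v),\mu(\tilde v)\rangle=N(v^T\tilde v)^2/100$, and $\sum_j(16j/100)^j/j!\le2$. Markov's inequality loses a factor $4$, and so does conditioning both pairs on being regular. Thus we can fix $G$ such that (3) holds, half of all pairs are regular, and

$$\sum_{j=0}^d\frac1{j!}\,\mathbb E_{v,\tilde v\sim\nu}\langle\mu(v),\mu(\tilde v)\rangle^j\le32.$$

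Passing from index sets to index sequences only adds nonnegative terms, so

$$\sum_{|I|=j}\big(\mathbb E\,g(v)\mu(v)^I\big)^2\le\frac1{j!}\,\mathbb E\,g(v)g(\tilde v)\langle\mu(v),\mu(\tilde v)\rangle^j.$$

The inner products are nonnegative. Summing over $j\le d$ therefore gives at most $32\max|g|^2$, and (c) follows from the Cauchy–Schwarz inequality.

It is left to show (b). Hoeffding's inequality and a union bound over two $\frac14$-nets of size $9^N$ give $\|Y\|_{op}\le8$ with probability at least $1-e^{-N}$. At fixed unit vectors, the four-linear form $G(w,w')^TY\,G(\tilde w,\tilde w')$ exceeds $s$ in absolute value with probability at most $2e^{-s^2N/32}$. A union bound over four $\frac18$-nets of size $17^n$ shows that, with probability at least $1-e^{-n}$, it is $O(\varepsilon^2)$ at all unit vectors.

Assume both events, and let $\|u\|^2=3$. Let $\hat v,\hat w,\hat w'$ be unit vectors in the directions of $v,w,w'$. Put $z=G(\hat w,\hat w')$ and $\delta=\|\hat v-z\|\le3$. Then

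$$\hat v^Tz=\tfrac12(1+\|z\|^2-\delta^2)\le1+4\varepsilon^2-\delta^2/2,\qquad\hat v^TY\hat v\le O(\varepsilon^2)+24\delta.$$

Since $\|v\|\|w\|\|w'\|\le1$ and $\|v\|^2\le3$, for small $\varepsilon$ we obtain

$$T(u)+\varepsilon v^TYv\le\max\{0,\,1+4\varepsilon^2-\delta^2/2\}+72\varepsilon\delta+O(\varepsilon^3)\le1+C_1\varepsilon^2.\qquad\square$$

**Lemma 3.5.** *There is an absolute constant $\xi_0>0$ with the following property. Let $G$ be as in Lemma 3.4 with $N$ sufficiently large, let $1\le a\le\xi_0\sqrt N$, and let $K\ge e^{60a\sqrt N}$. Then there are vectors $q_1,\dots,q_K$ such that, for all $\|u\|\le2a$,*

$$F(u):=\log\Big(\frac1K\sum_{k=1}^Ke^{q_k^Tu}\Big)=\frac{\|u\|^2}2+\frac{T(u)}{\sqrt N}+O\Big(1+\frac{a^4}N\Big).$$

*Proof.* Define the $n\times n$ matrix $S_v$ by $w^TS_vw'=T(u)/\sqrt N$. Then $\|S_v\|_{op}\le2\|v\|/\sqrt N$, and $\|S_v\|_F\le\|v\|$ since $4n\le N$. So there is a centered Gaussian vector $g_0\in\mathbb R^N$ with $\operatorname{Var}(g_0^Tv)=\|v\|^2-\|S_v\|_F^2$ for all $v$. Let $g,g'\in\mathbb R^n$ be standard Gaussian vectors, with all three independent, and put

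$$q=\big(g_0+G(g,g')/\sqrt N,\ g,\ g'\big).$$

Let $\|u\|\le4a$. For small $\xi_0$ the singular values $\sigma_i$ of $S_v$ are at most $8a/\sqrt N\le1/2$. A Gaussian integration gives

$$\log\mathbb Ee^{q^Tu}=\frac{\|v\|^2-\|S_v\|_F^2}2-\frac12\sum_i\log(1-\sigma_i^2)+\frac12\begin{pmatrix}w\\w'\end{pmatrix}^T\begin{pmatrix}I&-S_v\\-S_v^T&I\end{pmatrix}^{-1}\begin{pmatrix}w\\w'\end{pmatrix}.$$

The second term is $\frac12\|S_v\|_F^2+O(a^4/N)$. The third is $\frac12(\|w\|^2+\|w'\|^2)+w^TS_vw'+O(a^4/N)$. Hence

$$\log\mathbb Ee^{q^Tu}=\|u\|^2/2+T(u)/\sqrt N+O(a^4/N). \tag{4}$$

With probability at least $1-3e^{-N/2}$, the vectors $g_0,g,g'$ have norm at most $2\sqrt N$, and then $\|q\|\le14\sqrt N$. Let $\|u\|\le2a$. By the Cauchy–Schwarz inequality and (4) at $2u$, the complementary event contributes at most $e^{-N/4+O(a^2)}=o(1)$ to $\mathbb Ee^{q^Tu}$. This expectation is at least $1$, as $\mathbb Eq=0$. So conditioning on the three norm bounds changes (4) by $o(1)$.

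Draw $q_1,\dots,q_K$ independently from the conditional law. Then $0\le e^{q_k^Tu}\le e^{28a\sqrt N}$. By Hoeffding's inequality, the sample mean deviates from its expectation by more than $1/20$ with probability at most $2\exp(-e^{4\sqrt N}/200)$. Take a union bound over an $N^{-1/2}$-net of the ball $\|u\|\le2a$, which has $e^{O(N\log N)}$ points. The logarithms of the sample mean and of its expectation are $14\sqrt N$-Lipschitz in $u$. Thus, for some sample, they differ by $O(1)$ on the whole ball. □

### 3.3 Proof of Theorem 3.1

Put $\theta=e^{-8}/40$. Fix $\varepsilon$ so small that Lemma 3.4 applies and $(C_1+3)\varepsilon\le\theta$. Let $\Lambda=C_2\Delta$, where $C_2$ is a large constant. Let $N$ be the largest multiple of $\varepsilon^{-4}$ with $60\Lambda^{1/3}N^{2/3}\le\log K$, and put

$$\xi=(\Lambda/N)^{1/3},\qquad a=\xi\sqrt N.$$

Then $a^2\xi=\Lambda$, $a\ge1$ and $K\ge e^{60a\sqrt N}$. Moreover,

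$$N=\Theta\big((\log K)^{3/2}/\sqrt\Delta\big),\qquad\xi=O\big(\sqrt{\Delta/\log K}\big).$$

So $N\to\infty$ as $K\to\infty$, and $\xi$ is as small as we wish if $c$ is small.

With $F$ from Lemma 3.5, we define the following constraint in the variables $Y\in\mathbb R^{N\times N}$:

$$\varphi(Y)=\sup_{\|u\|^2\le3}F\big(a\,(v+\varepsilon\xi Yv,\ w,\ w')\big)-\frac{3a^2}2-\Lambda\big(1+(C_1+1)\varepsilon^2\big)\le0.$$

Each exponent is affine in $Y$ for fixed $u$ and affine in $u$ for fixed $Y$. So this is a constraint of the form (1), and it has the stated dimensions.

Let $\|Y\|_{op}\le8$. Then the argument of $F$ has norm at most $2a$, and by Lemma 3.5 the value of $F$ is

$$\frac{a^2\|u\|^2}2+\Lambda\big(T(u)+\varepsilon v^TYv\big)+O(1+\Lambda\xi).$$

Since $F$ is convex, the supremum is attained at $\|u\|^2=3$. Choose first $C_2$ large and then $c$ small, so that the error term is at most $\Lambda\varepsilon^2-\Delta$ in absolute value. We get

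$$\big|\varphi(Y)-\Lambda\big(\operatorname{val}(Y)-1-(C_1+1)\varepsilon^2\big)\big|\le\Lambda\varepsilon^2-\Delta. \tag{5}$$

Let $X$ be a $\Delta$-approximation with a conic formulation of size $r$. The set $Z=\{Y\in X:\|Y\|_{op}\le8\}$ has a conic formulation of size $r+2N$. Let $\mathcal G$ be the set of sign matrices with the properties in Lemma 3.4(b). From (5) we obtain two facts.

- If $W\in\mathcal G$, then $\varphi(W/\sqrt N)\le-\Delta$. Hence $W/\sqrt N\in Z$.
- If $Y\in Z$, then $\operatorname{val}(Y)\le1+(C_1+2)\varepsilon^2$. By Lemma 3.4(a), $v^TYv\le\theta$ for all $v$ in the support of $\nu$.

Apply Lemma 3.3 to the points $W/\sqrt N$ with $W\in\mathcal G$ and to the functions $\theta-v^TYv$. Set $U(W)=0$ for $W\notin\mathcal G$. This gives positive semidefinite matrices of order $R=O((r+N)^4)$ with

$$\operatorname{tr}\big(U(W)V(v)\big)=\mathbf 1_{\mathcal G}(W)\,\big(2\theta-v^TWv/\sqrt N\big) \tag{6}$$

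for all sign matrices $W$ and all $v$ in the support of $\nu$.

We evaluate both sides with a linear functional $\mathcal L$. Given a function of $(W,v)$, apply $P_8$ in $W$ and keep the terms of degree at most $d$ in $W$. Then substitute $W=\mu(v)$ in this multilinear polynomial and average over $v\sim\nu$. By Lemma 3.4(c), for arbitrary real functions $p$ and $g$,

$$\big|\mathcal L[p(W)g(v)]\big|\le6\|p\|\max|g|. \tag{7}$$

We start with the right-hand side of (6). Without the indicator, its value is $2\theta-e^{-8}/10=-2\theta$. The indicator changes the function by $N^2+1$ products $p(W)g(v)$ with $\|p\|^2\le2e^{-n}$ and $|g|\le1$. By (7), the value of the right-hand side is at most $-\theta$ for large $N$.

For the left-hand side, let $J$ be the largest integer such that $D=192J^22^J\le d/2$. Then $2^J=\Omega(N/\log^2N)$. As $\|U\|\le10$, Lemma 3.2 gives

$$P_8U=S+E,\qquad S\in\mathcal S_D,\qquad\|E\|\le170\sqrt R\exp(-2^J/5).$$

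The function $S$ has degree at most $d$, so the truncation does not change it. The entries of $\mu(v)$ lie in $[-1,1]$. Hence $S(\mu(v))$ is the expectation of $S$ at a random sign matrix with independent entries and mean $\mu(v)$. It is therefore positive semidefinite, and the contribution of $S$ is nonnegative. By Lemma 3.4(c), the contribution of $E$ is in absolute value at most $6R\sum_{i,j}\|E_{ij}\|\le6R^2\|E\|$.

Comparing the two sides, we conclude that

$$\theta\le1020\,R^{5/2}\exp(-2^J/5).$$

Thus $R$, and with it $r$, is at least $\exp(\Omega(N/\log^2N))$. Since $\log N=O(\log\log K)$, the theorem follows after decreasing $c$. □

**Remark 3.6.** *Theorem 3.1 also holds if only the exponents of the posynomial are uncertain.* Multiply the part $a\,q_k^Tu$ of each exponent by a new variable $y_0$. Adding the equation $y_0=1$ to a formulation for the new constraint gives one of the same size for the old constraint.

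## 4 Approximation Result

In this section we show that a quasi-polynomial lower bound is the most one can expect. We raise the posynomial to a power and then protect each term separately. For the first power this is the simple conservative approximation of [21].

**Theorem 4.1.** *Let $K\ge2$ and $0<\Delta\le\log K$. Every constraint (1) with ellipsoidal uncertainty has a safe $\Delta$-approximation with a conic formulation of size $O(LK^t)$, where $t=\lceil5\log K/\Delta\rceil^3$. It uses $K^t$ exponential cones and $K^t$ second-order cones.*

*Proof.* Write the $k$-th exponent as $c_k+q_k^T\rho$ with $\|\rho\|\le1$, where $c_k$ and $q_k$ are affine in $y$. Put $\ell=\log K$ and $s=\lceil5\ell/\Delta\rceil$, so that $t=s^3$. Define

$$\varphi_t(y)=\frac1t\log\sum_{k_1,\dots,k_t}\exp\Big(\sum_{i=1}^tc_{k_i}+\Big\|\sum_{i=1}^tq_{k_i}\Big\|\Big).$$

The set $\{\varphi_t\le0\}$ has a formulation of the stated kind. Expanding the $t$-th power of the posynomial shows that $\varphi\le\varphi_t$. It remains to prove $\varphi_t\le\varphi+5\ell/s$.

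Fix $y$ and shift all $c_k$ by the same number so that $\varphi(y)=0$. Then $c_k+\|q_k\|\le0$. For a tuple $(k_1,\dots,k_t)$, let $\bar q$ be the mean of the $q_{k_i}$, let $\lambda=\|\bar q\|$, and let $\kappa$ be the mean of the $\|q_{k_i}\|$. The term of this tuple is at most $e^{-t(\kappa-\lambda)}$. Hence the tuples with $\kappa-\lambda>\ell$ contribute at most $1$ in total.

Let $\mathcal N$ consist of $0$ and of all normalized nonzero sums of $s^2$ vectors of the form $q_k/\|q_k\|$. Then $|\mathcal N|\le K^{s^2}+1$. We claim that for every remaining tuple some $\rho\in\mathcal N$ satisfies $\bar q^T\rho\ge\lambda-3\ell/s$.

If $\lambda\le3\ell/s$, take $\rho=0$. Otherwise sample $s^2$ positions $i$ independently, with probabilities proportional to $\|q_{k_i}\|$, and let $\hat q$ be the mean of the sampled vectors $\kappa q_{k_i}/\|q_{k_i}\|$. Then $\mathbb E\hat q=\bar q$, and some outcome satisfies $\|\hat q-\bar q\|^2\le\sigma^2:=(\kappa^2-\lambda^2)/s^2$. We have

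$$\frac{\sigma^2}\lambda\le\frac{2\ell}{s^2}+\frac{\ell^2}{\lambda s^2}\le\frac{3\ell}s<\lambda.$$

Therefore $\bar q^T\hat q/\|\hat q\|\ge\sqrt{\lambda^2-\sigma^2}\ge\lambda-\sigma^2/\lambda$, which proves the claim. It follows that

$$e^{t\varphi_t}\le1+e^{3t\ell/s}\sum_{\rho\in\mathcal N}\Big(\sum_ke^{c_k+q_k^T\rho}\Big)^t\le e^{3t\ell/s}K^{2s^2}=e^{5t\ell/s}.\qquad\square$$

## 5 Complexity Result

Theorem 3.1 does not concern algorithms that avoid conic formulations. For these we give a reduction. As in [10], we use the posynomial form, so that all input data are rational.

**Definition 5.1.** ($Apx\text{-}RGP\text{-}pos$) Let $\Gamma>1$ be fixed. Given $s_1,\dots,s_K\in\{-1,1\}^N$ and a rational matrix $P$, with $\mathcal U=\{P\rho:\|\rho\|\le1\}$, compute within a factor $\Gamma$ the optimal value of

$$\begin{array}{ll}\text{minimize}&x_0\\ \text{subject to}&\displaystyle\sup_{u\in\mathcal U}\ \sum_{k=1}^Kx_0^{-1}x_1^{s_k^Tu}\le1\\ &x_1=2.\end{array}$$

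For the reduction we use the quasi-linear PCP theorem [11] and the linear-size reductions to bounded-degree maximum cut in [19]. They give a constant $\gamma>0$ and a polynomial-time map from 3-SAT formulas with $m$ clauses to graphs of bounded degree on $N\le m\log^{O(1)}m$ vertices, with the following property. Let $M$ be the negative of the adjacency matrix divided by the maximum degree, so that $\|M\|_{op}\le1$. Then satisfiability is decided by any estimate of

$$\operatorname{opt}(M)=\max_{z\in\{-1,1\}^N}z^TMz$$

with error at most $\gamma N$. Adding isolated vertices, we may assume that $N$ is a fourth power.

**Theorem 5.2.** *Let $\alpha\ge1$. If ($Apx\text{-}RGP\text{-}pos$) can be solved in time $\exp(O(\log^\alpha B))$ on inputs of length $B$, then 3-SAT with $m$ clauses can be solved in time $\exp(m^{3\alpha/4}\log^{O(1)}m)$.*

*Proof.* Let $h$ be a small rational constant and $C$ a large integer constant, and assume that $N$ is large. Put

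$$\xi=C\log 2\cdot N^{-1/4},\qquad\eta=hC^2N^{-1/2},\qquad\mathcal V=\{v:\|(I-\eta M)v\|^2\le N\}.$$

Let $\mathcal U=CN^{-1/4}\mathcal V$. This is the ellipsoid of the rational matrix $P=CN^{1/4}(I-\eta M)^{-1}$.

Let $s_1,\dots,s_K$ be a sample space of $D$-wise independent uniform signs, where $D=\lceil12\xi N\rceil$. It can be constructed in time $N^{O(D)}$ [1]. So the instance has length $\exp(O(N^{3/4}\log N))$. Its optimal value is $\mathrm{OPT}=\max_{v\in\mathcal V}\sum_ke^{\xi s_k^Tv}$.

For a sign vector $s$ we have

$$e^{\xi s^Tv}=\prod_l\cosh(\xi v_l)\prod_l\big(1+s_l\tanh(\xi v_l)\big).$$

Expand the second product and average over the sample space. The terms of degrees $1,\dots,D$ vanish. Since $\|v\|_1\le2N$ on $\mathcal V$, the terms of higher degree sum to at most $\sum_{j>D}(2\xi N)^j/j!\le1/2$ in absolute value. Hence

$$\log\mathrm{OPT}=\log K+\max_{v\in\mathcal V}\Phi(v)+O(1),\qquad\text{where }\Phi(v)=\sum_l\log\cosh(\xi v_l).$$

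Consider the even function

$$\delta(t)=\log\cosh\xi+\tfrac12\,\xi\tanh\xi\cdot(t^2-1)-\log\cosh(\xi t).$$

It satisfies $\delta(1)=0$ and $\delta'(t)=\xi^2t\,(\psi(\xi)-\psi(\xi t))$, where $\psi(x)=\tanh(x)/x$. The function $\psi$ decreases on $[0,\infty)$, and $\psi(x)-\psi(x')=\Theta(x'^2-x^2)$ for $0\le x\le x'\le1$. Integration gives $\delta(t)=\Theta(\xi^4(t^2-1)^2)$ on $[0,2]$, while $\delta'(t)=\Omega(\xi^4t)$ for $t\ge2$. So there is an absolute constant $c_0>0$ with $\delta(t)\ge c_0\xi^4(|t|-1)^2$ for all $t$.

The convex function $\Phi$ attains its maximum on the boundary of $\mathcal V$. There $\|v\|^2-N=2\eta v^TMv-\eta^2\|Mv\|^2$. With $\kappa=\eta\xi\tanh\xi$, this gives

$$\Phi(v)-N\log\cosh\xi=\kappa\big(v^TMv+O(\eta N)\big)-\sum_l\delta(v_l). \tag{8}$$

For a lower bound, scale an optimal sign vector by a factor $1+O(\eta)$ onto the boundary. Then (8) is at least $\kappa(\operatorname{opt}(M)-O(\eta N))$.

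For an upper bound, let $v$ be any boundary point, let $z$ be a nearest sign vector, and put $\tau=\|v-z\|$. Then $v^TMv\le\operatorname{opt}(M)+3\sqrt N\tau$ and $\sum_l\delta(v_l)\ge c_0\xi^4\tau^2$. Since $\kappa=\Theta(h\xi^4)$,

$$3\kappa\sqrt N\tau-c_0\xi^4\tau^2\le\frac{9\kappa^2N}{4c_0\xi^4}=O(h\kappa N).$$

Together these bounds show that

$$\log\mathrm{OPT}=\log K+N\log\cosh\xi+\kappa\big(\operatorname{opt}(M)+O(hN)\big)+O(1),$$

with absolute constants. Note that $\kappa N=\Theta(hC^4)$. Choose $h$ small in terms of $\gamma$, and then $C$ large in terms of $h$, $\gamma$ and $\Gamma$. An estimate of $\mathrm{OPT}$ within a factor $\Gamma$ now determines $\operatorname{opt}(M)$ within $\gamma N$. The total running time is $\exp(O(N^{3\alpha/4}\log^\alpha N))$. □

**Remark 5.3.** *If 3-SAT cannot be solved in time $\exp(m^\beta)$ for some fixed $\beta>3/4$, then ($Apx\text{-}RGP\text{-}pos$) has no polynomial-time algorithm. If this holds for all $\beta<1$, then $\alpha\ge4/3$ is necessary.* Both assumptions are weaker than the exponential time hypothesis, refutations of which have recently been claimed (see the discussion in [6]). Theorems 3.1 and 4.1 use no such assumption. At fixed accuracy they place the logarithm of the worst-case formulation size between $(\log K)^{3/2-o(1)}$ and $O(\log^4K+\log L)$. We have not determined the exact exponent.

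## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

[2] B. Aubin, B. Loureiro, A. Maillard, F. Krzakala, and L. Zdeborová. The spiked matrix model with generative priors. In *NeurIPS*, 2019.

[3] A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In *ITCS*, 2020.

[4] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48(2):687–735, 2019.

[5] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.

[6] S. Bartlmae. Inapproximability of Euclidean Steiner tree. arXiv:2611.24611, 2026.

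[7] A. Ben-Tal and A. Nemirovski. Robust convex optimization. *Mathematics of Operations Research*, 23(4):769–805, 1998.

[8] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

[9] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *SODA*, 2020.

[10] A. Chassein and M. Goerigk. Robust geometric programming is co-NP hard. Technical report, Technische Universität Kaiserslautern, 2014.

[11] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[12] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

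[14] K.-L. Hsiung, S.-J. Kim, and S. Boyd. Tractable approximate robust geometric programming. *Optimization and Engineering*, 9(2):95–118, 2008.

[15] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[16] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673, 2019.

[17] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

[18] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[19] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[20] G. Pisier and Q. Xu. Non-commutative $L^p$-spaces. In *Handbook of the Geometry of Banach Spaces*, volume 2, pages 1459–1517. North-Holland, 2003.

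[21] A. Saab, E. Burnell, and W. W. Hoburg. Robust designs via geometric programming. arXiv:1808.07192, 2018.

[22] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
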